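# The optimal local order of pure Newton algorithms with stepsizes at most one for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best local order of feasible primal-dual algorithms for semidefinite programming (SDP) that use the Monteiro–Tsuchiya pure Newton direction for $X^{1/2}SX^{1/2}=\nu I$, with centrality parameters and stepsizes in $[0,1]$. Let
$$\rho=(32/11)^{1/5}=1.238\ldots .$$
For every $k$ we construct an SDP with a unique, strictly complementary solution on which no $k$ steps, started on the central path with normalized gap $\mu\to0$, reach a gap below $\mu^{4\rho^{k-2}+o(1)}$. The parameters may depend arbitrarily on the data, and the iterates need not stay in any neighborhood of the path. For $k\equiv2\pmod5$, this exponent is attained on every strictly complementary problem. The attaining steps yield an $O(\sqrt nL)$ algorithm which, under strict complementarity alone, has R-order $\rho$ per Newton system. We also give a $4\times4$ problem on which, from points arbitrarily near the central path, no such algorithm converges Q-superlinearly.

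**Key words.** semidefinite programming, interior-point methods, pure Newton direction, order of convergence, lower bounds

**AMS subject classifications.** 65K05, 90C22, 90C51

## 1. Introduction

The local behavior of primal-dual methods for SDP depends on the search direction. For the direction of Alizadeh, Haeberly, and Overton (AHO) [2], Kojima, Shida, and Shindoh [7] obtain a quadratically convergent predictor-corrector method under strict complementarity. Higher-order AHO methods without that assumption are studied by Mohammad-Nezhad, Sampourmahani, and Terlaky [11]. For other standard directions, the superlinear convergence results of Kojima, Shida, and Shindoh [6], Potra and Sheng [14], and Luo, Sturm, and Zhang [10] impose additional conditions on how the iterates approach the central path. In [10], each Nesterov–Todd predictor step is followed by a fixed number of corrector steps.

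Monteiro and Tsuchiya [12] introduced the pure Newton direction for the equation
$$X^{1/2}SX^{1/2}=\nu I \tag{1.1}$$
and proved polynomial convergence of short-step and semilong-step algorithms based on it. They end their paper by asking for superlinearly or quadratically convergent algorithms with this direction. Lu and Monteiro [9] analyzed the associated weighted paths. The closest algorithmic result we know is due to Okuno [13], who treats nonlinear SDP under strict complementarity, nondegeneracy, and a second-order condition. A tangential step followed by a centering step gives him any order below $4/3$, that is, below $1.155$ per Newton system. We know of no earlier result limiting the order that cycles of pure Newton steps can attain.

This paper finds that order for stepsizes at most one, a restriction satisfied by all three path-following methods of [12]. As in Kung and Traub's theory of multipoint iterations [8], we fix the number of steps and let the starting point approach the solution. We show that the best gap exponent which $k$ steps from the central path can guarantee on strictly complementary problems is at most $4\rho^{k-2}$. Equality holds for $k=2,7,12,\ldots$. Consequently, no local convergence theorem whose constants are uniform in the central starting point can give an order above $\rho$ per step. This remains so for problems with a unique solution. A polynomial algorithm, whose final phase repeats two gap-reducing steps and three centering steps, has R-order $\rho$.

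The difficulty in the lower bound is that parameters tuned to the data can cancel the error terms responsible for slow convergence. We overcome this with a direct sum of problems from an algebraic family. An inequality for multivalent functions shows that a sequence of parameters that is feasible for all summands keeps a whole complex neighborhood of problems well centered. This neighborhood contains limit problems whose Newton steps are explicit. The size of the direct sum depends on $k$.

Section 2 states the generic algorithm and gives the $4\times4$ example. Section 3 analyzes the five-step cycle. Section 4 contains technical results, which are used in section 5 to prove the lower bound. Section 6 discusses the scope of the results.

**1.1. Notation and terminology.** We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $P\bullet Q=\operatorname{Tr}P^TQ$, and $\|\cdot\|_F$ for the Frobenius norm. For nonnegative quantities, $a\lesssim b$ means that $a\le Kb$ for a constant $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$. In section 3 these constants depend only on the SDP. In section 5 they depend only on $k$. The open polydisc of radius $R$ about the origin of $\mathbb C^q$ is $\mathcal B(R)$.

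## 2. The SDP problem and preliminary discussion

In this section we describe the problem and the class of algorithms, and we show that this class cannot guarantee Q-superlinear convergence.

**2.1. The SDP problem.** Consider the dual pair
$$\min\{C\bullet X: A_i\bullet X=b_i\ (i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$
We always assume that the $A_i\in\mathcal S^n$ are linearly independent and that there is an *interior* pair, meaning a feasible $W=(X,S)$ with $X,S\succ0$. We suppress $y$. Let $\mathcal L=\{X:A_i\bullet X=0\ \forall i\}$, and put
$$\mu(W)=\frac{X\bullet S}{n},\qquad V(W)=X^{1/2}SX^{1/2},\qquad \epsilon(W)=\frac{\|V(W)-\mu I\|_F}{\mu}.$$
The central point $W(\mu)=(X_\mu,S_\mu)$ is the unique interior solution of $V=\mu I$. Let $\mathcal N$ be the set of interior pairs with $\epsilon\le1/100$.

The problem is *strictly complementary* if some optimal pair has $X+S\succ0$. In that case $W(\mu)$ converges to such a pair $W^*$ as $\mu\downarrow0$, and it extends analytically to $\mu=0$ [4, 10, 15].

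**2.2. The generic algorithm.** The pure Newton direction with *target* $\nu$ solves
$$V'(W)\Delta W=\nu I-V(W),\qquad \Delta W\in\mathcal L\times\mathcal L^\perp. \tag{2.1}$$

**Algorithm I.** Given an interior pair $W^0$, for $j=0,1,\ldots$:

1. Let $\mu_j=\mu(W^j)$ and choose $\sigma_j\in[0,1]$.
2. Solve (2.1) at $W^j$ with target $\sigma_j\mu_j$.
3. Choose $\alpha_j\in[0,1]$ and set $W^{j+1}=W^j+\alpha_j\Delta W$.

A *run* is a sequence generated in this way in which all iterates are interior and all the systems solved are nonsingular. A step is *full* if $\alpha_j=1$. A full step is a *centering step* if $\sigma_j=1$, and a *short step* if $\sigma_j=1-1/(100\sqrt n)$.

The following facts come from [12]; see Lemmas 2.3, 3.1, 3.3, 3.8 and Theorems 2.4, 4.1 there.

**Proposition 2.1.** *We have $\mu_{j+1}=(1-\alpha_j+\alpha_j\sigma_j)\mu_j$. At every point of $\mathcal N$, system (2.1) is nonsingular, the short step stays in $\mathcal N$, and the centering step gives an interior pair with $\epsilon_+\le42\epsilon^2$.*

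**2.3. Failure of Q-superlinear convergence.** A step that removes nearly all of the gap only halves certain off-diagonal entries. A related obstruction for another direction appears in [6]. In the next example no choice of parameters can remove these entries.

**Proposition 2.2.** *There is a strictly complementary SDP with $n=4$ that has interior points, arbitrarily near its central path, from which no infinite run satisfies $\mu_{j+1}/\mu_j\to0$.*

*Proof.* The vectors $\mathbf1=(1,1,1)$, $u=(2,1,-3)$, and $v=(4,-5,1)$ are orthogonal, and the componentwise product satisfies $7uv=10u+9v$. Minimize $w$ over $X=\operatorname{Diag}(\mathbf1+pu,w)\succeq0$. A dual slack has arbitrary off-diagonal entries and diagonal $(t,1)$ with $t\perp u$. The pair $\operatorname{Diag}(1,1,1,0)$, $\operatorname{Diag}(0,0,0,1)$ is optimal and strictly complementary.

Start with $w=\mu$, $t=\mu(\mathbf1+qv)$, and $S_{14}=S_{41}=b$, where $p,q,b>0$ are small and the other off-diagonal entries vanish. Put
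$$p'=\frac{10pq}{7+9p+10q}\in(0,p),\qquad q'=\frac{9pq}{7+9p+10q}\in(0,q).$$
Since $V_{il}=\sqrt{X_{ii}X_{ll}}\,S_{il}$, substitution shows that the Newton direction has
$$\Delta p=\sigma(p'-p),\qquad t+\Delta t=\sigma\mu(\mathbf1+q'v),\qquad w+\Delta w=\sigma\mu.$$
Its off-diagonal equations give
$$b_+=b\Big[1-\alpha+\frac{\alpha(1-\sigma)}2+\alpha\sigma\frac{p-p'}{1+2p}\Big].$$
Thus the form of the iterate is preserved, $p,q,b$ remain positive, and $q$ does not increase.

If $\mu_{j+1}/\mu_j\to0$, then the bracket is eventually at least $1/4$. Since $S\succ0$ implies $b_j^2<(1+4q_0)\mu_j$, we get $\mu_j\ge c\,16^{-j}$ for some $c>0$. This contradicts $\mu_{j+1}/\mu_j\to0$. ∎

## 3. A polynomial algorithm of order ρ

In this section we analyze full steps near the end of the central path. Lemmas 3.1–3.4 assume strict complementarity. Rescaling blocks by powers of $\sqrt\mu$, as we do below, is a technique from the analysis of weighted paths [9, 15].

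System (2.1) is invariant under orthogonal congruence. We may therefore assume that $X^*=X_B\oplus0$ and $S^*=0\oplus S_N$, with $X_B,S_N\succ0$. Let $\pi_0,\pi_1,\pi_2$ be the projections of a pair $(X,S)$ onto the blocks $(X_{11},S_{22})$, the off-diagonal blocks, and the blocks $(X_{22},S_{11})$, respectively.

Choose a decomposition $\mathcal Z\equiv\mathcal L\times\mathcal L^\perp=\mathcal Z_0\oplus\mathcal Z_1\oplus\mathcal Z_2$ with
$$\mathcal Z_0=\mathcal Z\cap\ker\pi_1\cap\ker\pi_2,\qquad \mathcal Z_0\oplus\mathcal Z_1=\mathcal Z\cap\ker\pi_2 .$$
For $\tau>0$, write
$$W=W^*+z_0+z_1+z_2,\qquad z_l=\tau^l\zeta_l\in\mathcal Z_l.$$
With $G=I\oplus\tau I$ we have
$$(\hat X,\hat S)\equiv(G^{-1}XG^{-1},\tau^{-2}GSG)=W^*+T_\tau\zeta,\qquad T_\tau\zeta=\sum_{i\le l}\tau^{l-i}\pi_i\zeta_l .$$
The map $T_0$ is injective. The two matrices in $T_\tau\zeta$ are orthogonal for $\tau>0$, and hence also for $\tau=0$.

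The coordinates $z^c(\mu)$ of the central point are analytic and vanish at $\mu=0$. Its scaled coordinates $\zeta^c(\tau)$, with $\mu=\tau^2$, are therefore analytic, and $\bar\zeta\equiv\zeta^c(0)$ has the form $(0,0,\bar\zeta_2)$. At $(0,\bar\zeta)$ the matrices $\hat X,\hat S$ are block diagonal and positive definite, with product $I$.

**Lemma 3.1.** *The map $\Phi(\tau,\zeta)=\tau^{-2}V(W)$ extends analytically to a neighborhood of $(0,\bar\zeta)$ on which $\Phi_\zeta$ is invertible. There,*
$$\zeta-\Phi_\zeta^{-1}\Phi=(\zeta_0,\zeta_1/2,0)+\tau H(\tau,\zeta), \tag{3.1}$$
*where $H=(H_0,H_1,H_2)$ is analytic and $|H_0|+|H_2|\lesssim|\tau|+|\zeta_1|$.*

*Proof.* We seek $X^{1/2}=GF$ with
$$F=\begin{pmatrix}A&\tau B\\B^T&M\end{pmatrix},$$
where $A$ and $M$ are symmetric. The equations are
$$A^2+\tau^2BB^T=\hat X_{11},\qquad AB+\tau BM=\hat X_{12},\qquad B^TB+M^2=\hat X_{22}. \tag{3.2}$$
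At $\tau=0$, $B=0$, and $A,M\succ0$, their linearization is
$$A\,dA+dA\,A=d\hat X_{11},\qquad A\,dB=d\hat X_{12},\qquad M\,dM+dM\,M=d\hat X_{22}, \tag{3.3}$$
which is nonsingular. So (3.2) has an analytic solution near the base point, and $GF\succ0$ for small $\tau>0$. Hence $\Phi=F^T\hat SF$ is analytic.

At $(0,\bar\zeta)$, the derivative of $\Phi$ in $\zeta$ is
$$F^Td\hat S\,F+F^{-1}d\hat X\,F^{-T}.$$
The two terms are orthogonal and $T_0$ is injective, so this derivative is injective. It is invertible because $\dim\mathcal Z=\dim\mathcal S^n$.

The matrix $\tau^2\Phi(\tau,z_0,z_1/\tau,z_2/\tau^2)$ does not depend on $\tau$. Differentiating it gives
$$2\Phi+\tau\Phi_\tau=\Phi_\zeta(0,\zeta_1,2\zeta_2).$$
This is (3.1) with $H=\frac12\Phi_\zeta^{-1}\Phi_\tau$.

Now let $\tau=0$ and $\zeta_1=0$, so that $\hat X,\hat S,F$ are block diagonal. By (3.3), $\Phi_\zeta$ maps $\mathcal Z_0\oplus\mathcal Z_2$ to block diagonal matrices and $\mathcal Z_1$ to block off-diagonal ones. Also, $\partial_\tau(\hat X,\hat S)=\pi_1\zeta_2$ is off-diagonal, and hence so is $\Phi_\tau$. Thus $H_0=H_2=0$ at these points, which gives the last assertion. ∎

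From now on we take $\tau=\sqrt{\mu(W)}$ and define
$$r_l=|z_l-z_l^c(\mu)|,\qquad \hat r=r_0+r_1/\sqrt\mu+r_2/\mu\asymp|\zeta-\zeta^c(\tau)| .$$

**Lemma 3.2.** *Let $W\in W^*+\mathcal Z$ have sufficiently small $\mu>0$. If $\hat r$ is sufficiently small, or if $W$ is interior and $\epsilon$ is sufficiently small, then $W$ is interior and $\epsilon\asymp\hat r$.*

*Proof.* If $\hat r$ is small, this follows from Lemma 3.1 and $\Phi(\tau,\zeta^c(\tau))=I$. It remains to show that small $\epsilon$ forces small $\hat r$.

Put $\tilde X=X_\mu^{-1/2}XX_\mu^{-1/2}$ and $\tilde S=X_\mu^{1/2}SX_\mu^{1/2}/\mu$. The identity $(X-X_\mu)\bullet(S-S_\mu)=0$ gives $\operatorname{Tr}(\tilde X+\tilde S)=2n$. Moreover,
$$(1-\epsilon)\tilde X^{-1}\preceq\tilde S\preceq(1+\epsilon)\tilde X^{-1}.$$
Hence $\operatorname{Tr}(\tilde X+\tilde X^{-1})\le2n/(1-\epsilon)$, and so $\tilde X,\tilde S\to I$ as $\epsilon\to0$. Thus $X$ and $S$ lie within factors $1\pm o(1)$ of $X_\mu$ and $S_\mu$ in the semidefinite order. Congruence preserves this order, so $T_\tau(\zeta-\zeta^c(\tau))\to0$, uniformly for small $\tau$. ∎

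**Lemma 3.3.** *If $\mu$ and $\epsilon$ are sufficiently small, the full step with target $\nu\in(0,\mu]$ satisfies*
$$r_0^+\lesssim\mu+r_0+r_1+\epsilon^2,\qquad r_1^+\lesssim\mu^2+r_1+\mu\epsilon+\sqrt\nu\,\epsilon^2,\qquad r_2^+\lesssim\mu^2+\mu r_1+\nu\epsilon^2 .$$

*Proof.* Let $p$ and $q$ be the $z$-coordinates reached by the full steps with targets $0$ and $\mu$. Then $z^+=(1-\sigma)p+\sigma q$ with $\sigma=\nu/\mu$.

The centering step is Newton's method for $\Phi(\tau,\cdot)=I$, so
$$q_l=z_l^c(\mu)+O(\tau^l\epsilon^2).$$
Since $\tau|\zeta_1|\lesssim\mu+r_1$, relation (3.1) gives
$$|p_0|\lesssim\mu+r_0+r_1,\qquad |p_2|\lesssim\mu^2+\mu r_1,\qquad p_1=z_1/2+\mu H_1(\tau,\zeta).$$
At the central point, the direction with target $0$ is $-\mu W'(\mu)$, so there $p=O(\mu^2)$. As $H_1$ is Lipschitz, in general $|p_1|\lesssim\mu^2+r_1+\mu\epsilon$.

The result now follows from $\sigma z^c(\mu)-z^c(\nu)=O(\mu^2)$ and $\sigma\tau\le\sqrt\nu$. ∎

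**Lemma 3.4.** *There is $c>0$ with the following property. Suppose that*
$$\mu\le c,\qquad \epsilon\le\mu^{3/2},\qquad \mu^4/c\le\nu\le\mu^2.$$
*Then the two full steps with targets $\mu\nu^{1/4}$ and $\nu$ both end in $\mathcal N$, and the final point has $\epsilon\lesssim\mu^2/\sqrt\nu$.*

*Proof.* Put $\xi=\mu/\nu^{1/4}\in[\sqrt\mu,c^{1/4}]$. The two targets are $\mu^2/\xi$ and $\mu^4/\xi^4$.

Initially $r_0\lesssim\mu^{3/2}$ and $r_1\lesssim\mu^2$. By Lemma 3.3, the first step gives $r_0\lesssim\mu$ and $r_1,r_2\lesssim\mu^2$, so that $\hat r\lesssim\xi$. By Lemmas 3.2 and 3.3, the second step gives
$$r_0\lesssim\xi^2,\qquad r_1\lesssim\mu^2=\sqrt\nu\,\xi^2,\qquad r_2\lesssim\nu\xi^2 .$$
Hence $\hat r\lesssim\xi^2$, and Lemma 3.2 applies again. ∎

Three centering steps now give $\epsilon\lesssim\mu^{16}/\nu^4$. This restores the hypothesis $\epsilon\le\nu^{3/2}$ as soon as $\nu$ is much larger than $\mu^{32/11}$. The next algorithm uses this cycle without knowing any of the constants.

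**Algorithm II.** Let $W\in\mathcal N$, with the objective scaled so that $\mu=1/2$.

1. Take centering steps until $\epsilon\le\mu^{3/2}$.
2. Let $\nu=\mu^{32/11}\ln(1/\mu)$. Try five full steps with targets $\mu\nu^{1/4},\nu,\nu,\nu,\nu$. If all five points lie in $\mathcal N$ and the last has $\epsilon\le\nu^{3/2}$, accept them and repeat step 2.
3. Otherwise discard the trial. Take short steps until $\mu$ is at most the square of its present value, and return to step 1.

**Theorem 3.5.** *Algorithm II reduces the gap by the factor $2^{-L}$, $L\ge2$, after solving $O(\sqrt nL)$ Newton systems. On a strictly complementary problem, every trial with sufficiently small $\mu$ is accepted, and after $k$ systems $\ln(1/\mu)\asymp\rho^k$.*

*Proof.* We always have $\nu\le\mu^2$. So $\mu$ is at least squared between successive trials, and there are $O(\log L)$ trials. By Proposition 2.1, each is preceded by $O(\log L)$ centering steps, and there are $O(\sqrt nL)$ short steps in total.

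Under strict complementarity and for small $\mu$, Lemma 3.4 and Proposition 2.1 show that the trial points lie in $\mathcal N$. The last one satisfies
$$\epsilon/\nu^{3/2}\lesssim\mu^{16}/\nu^{11/2}=(\ln(1/\mu))^{-11/2},$$
so the trial is accepted. From then on, five steps replace $\ell=\ln(1/\mu)$ by $\frac{32}{11}\ell-\ln\ell$. The relative corrections $(\ln\ell)/\ell$ are summable, which gives the last assertion. ∎

**Corollary 3.6.** *Let $k\equiv2\pmod5$ and $p<4\rho^{k-2}$. For every strictly complementary SDP and all sufficiently small $\mu_0$, some run of $k$ full steps from $W(\mu_0)$ stays in $\mathcal N$ and has $\mu_k\le\mu_0^p$.*

*Proof.* Write $k=5i+2$. Take $i$ cycles of step 2 of Algorithm II, and then the two steps of Lemma 3.4 with $\nu=\mu^4\ln(1/\mu)$. As $\mu_0\to0$, the exponent obtained tends to $4(32/11)^i=4\rho^{k-2}$. ∎

## 4. Technical results

In this section we prove the two tools needed for the lower bound. The first limits cancellation in algebraic families. The second solves the optimization problem that produces $\rho$.

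A family $\{f_s\}$ of holomorphic functions on $\mathcal B(R)$ is *semialgebraic* if the set of triples $(s,\theta,f_s(\theta))$ is semialgebraic over the reals. Inequalities of the following kind are known for such families; see Roytwarf and Yomdin [16]. We derive the version we need from Cartwright's theorem [5, Chap. 2]: if $f=\sum a_iz^i$ takes no value more than $p$ times in the unit disc, then
$$|f(z)|\le A(p)\max_{i\le p}|a_i|\,(1-|z|)^{-2p}.$$

**Lemma 4.1.** *For a semialgebraic family on $\mathcal B(R)$ there is an integer $p$ with the following property. If $R'<R$ and $\Theta\subset\mathcal B(R)$ is a product of $q$ sets of $p+1$ points each, then for some $K$ independent of $s$,*
$$\sup_{\mathcal B(R')}|f_s|\le K\max_\Theta|f_s| .$$

*Proof.* The level sets of the restrictions of the $f_s$ to lines parallel to the coordinate axes form a semialgebraic family. Their numbers of connected components therefore have a common bound $p$ [3, Chap. 9]. So each restriction is either constant or takes no value more than $p$ times. Perturbing the value shows that multiplicities may be counted.

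Consider all one-variable functions with this property, normalized by $\max_{i\le p}|a_i|=1$. By Cartwright's theorem they are locally uniformly bounded. Their maximum modulus on $p+1$ given points is bounded away from zero. Otherwise Montel's theorem would give a nonzero limit with $p+1$ zeros, contradicting Hurwitz's theorem.

This proves the inequality in one variable. Applying it to the coordinates in turn proves the lemma. ∎

**Lemma 4.2.** *Fix $0<R''<R$ and let $\|f\|$ be the maximum of $|f|$ on the real cube $[-R'',R'']^q$. For $f,g$ ranging over semialgebraic families on $\mathcal B(R)$:*

(a) *each fixed Taylor coefficient of $f$ at $0$ is $O(\|f\|)$;*

(b) *$\|f\|\,\|g\|\lesssim\|fg\|$.*

*Proof.* Take $\Theta$ inside the cube. By Lemma 4.1, the functions $f/\|f\|$ with $f\not\equiv0$ are locally uniformly bounded on $\mathcal B(R)$. Cauchy's estimates give (a).

If (b) failed, Montel's theorem would give two nonzero holomorphic functions whose product vanishes on the cube. The product would then vanish on $\mathcal B(R)$, which is impossible. ∎

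**Lemma 4.3.** *Let each step $j=0,\ldots,k-1$ be labeled P or C. Suppose that $m_0=1$, $m_j\in[1,\infty)$, and $y_j,e_j\in[0,\infty]$ satisfy*
$$y_{j+1}\le y_j+e_j,\qquad m_{j+1}+e_{j+1}\le2y_j \tag{4.1}$$
*at every step. Suppose that $m_{j+1}=m_j$ at C steps, and that at P steps*
$$y_{j+1}\le\min\{y_j,2m_j\},\qquad m_{j+1}+e_{j+1}\le2m_j,\qquad e_{j+2}\le4m_j-2m_{j+1}, \tag{4.2}$$
*the last inequality being required only for $j+2\le k$. Then $m_k\le4\rho^{k-2}$.*

*Proof.* We use the potential $\Psi=\min\{11y,\,5y+6m,\,16m\}$. Convex combinations of adjacent terms give
$$\Psi\le\frac{11(y+cm)}{1+c}\quad(0\le c\le\tfrac65),\qquad \Psi\le\frac{16(y+cm)}{2+c}\quad(c\ge\tfrac65). \tag{4.3}$$
We claim that a block of $a\ge1$ P steps followed by $b\ge1$ C steps multiplies $\Psi$ by at most $\rho^{a+b}$.

By homogeneity, assume $m=1$ at the start of the block. At that point put $t=\min\{y,2\}$ and $v=\min\{y,1\}$. Then $v\le t\le2v$ and
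$$\Psi=5t+6v\ge\max\{8t,11v\}.$$
Let $x$ and $e$ be the values of $m_j$ and $e_j$ after the P steps. Let $e'$ be the next value of $e_j$, and put $u=2t-x$. By (4.1) and (4.2), we have $y\le t$ after the P steps, and $0\le e,e'\le u$.

Repeated use of (4.1) bounds the value $y'$ at the end of the block by
$$t+e,\qquad t+e+e',\qquad t+3e+2u,\qquad t+5e+5u$$
for $b=1,2,3,4$, respectively. Two cases allow better bounds on $e$ and $e'$.

- If $a=1$, then $e\le2v-x$ and $e'\le4v-2x$. The second bound comes from (4.2) if $v=1$, and from $e'\le u\le2u$ if $v=t$.
- If $a=2$, then $e\le2v-x/2$. Indeed, if $m'$ is the intermediate value of $m_j$, then $x+e\le2m'$ and $e\le4-2m'$. Adding these settles the case $v=1$, and $e\le u$ settles the case $v=t$.

These bounds give the middle column of the table below. For $(a,b)=(1,2)$ we use $e'\le\frac34u+\frac14(4v-2x)$. For $(2,1)$ we use $e\le\frac2{11}u+\frac9{11}(2v-x/2)$. The last column follows from (4.3), or from $\Psi'\le16x$ in the last two rows.

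| $(a,b)$ | inequality | bound on $\Psi'/\Psi$ |
|---|---|---|
| $(1,1)$ | $y'+x\le t+2v$ | $3/2$ |
| $(1,2)$ | $y'+\frac94x\le\frac12\Psi$ | $32/17$ |
| $(2,1)$ | $y'+\frac{13}{22}x\le\frac3{11}\Psi$ | $66/35$ |
| $(1,3)$ | $y'+5x\le\Psi$ | $16/7$ |
| $(2,2)$ | $y'+\frac32x\le3t+2v$ | $16/7$ |
| $(2,3)$ | $y'+\frac72x\le\Psi$ | $32/11$ |
| $(2,4)$ | $y'+\frac{15}2x\le11t+10v$ | $64/19$ |
| $a\ge3,\ b=1$ | $y'+x\le3t$ | $33/16$ |
| $a\ge3,\ b=2$ | $y'+2x\le5t$ | $5/2$ |
| $a\ge3,\ b=3$ | $y'+5x\le11t$ | $22/7$ |
| $a=1,\ b\ge4$ | $x\le2v$ | $32/11$ |
| $a+b\ge7$ | $x\le2t$ | $4$ |

The claim follows because
$$\rho^2>1.53,\quad \rho^3>1.89,\quad \rho^4>2.34,\quad \rho^5=\tfrac{32}{11},\quad \rho^6>3.6,\quad \rho^7>4 .$$

If there is no P step, then $m_k=1$. Otherwise, let the last maximal string of P steps begin at index $j$. We have $\Psi\le16$ at the first P step, so $\Psi_j\le16\rho^j$.

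If this string has length at least two, then
$$m_k\le2\min\{y_j,2m_j\}\le\Psi_j/4\le4\rho^{k-2}.$$
If it has length one, then
$$m_k\le2\min\{y_j,m_j\}\le\tfrac2{11}\Psi_j\le\tfrac{32}{11}\rho^{k-1}<4\rho^{k-2}. \qquad ∎$$

## 5. The lower bound

In this section we fix $k$ and construct a problem on which no run improves the exponent $4\rho^{k-2}$.

**5.1. A family of problems.** Let $\theta=(\beta,\gamma,\delta,\lambda,\kappa)$. Call $\theta$ *admissible* if all its coordinates are reciprocals of positive integers, and in that case put $N=1/\lambda$. Consider the problem of minimizing $u+w+\sum_ig_i$ subject to
$$X=\begin{pmatrix}x&0&a\\0&u&r\\a&r&w\end{pmatrix}\succeq0,\qquad x'_i\ge0,\quad g_i\ge0\quad(i=1,\ldots,N),$$
$$x=1+\gamma g,\qquad x_i'=1-2\lambda(\beta a+\delta r),$$
where $g=\lambda\sum_ig_i$. The dual slacks of $X$, $x_i'$, and $g_i$ are, respectively,
$$S=\begin{pmatrix}t&s&\beta d\\s&1&\delta d\\\beta d&\delta d&1\end{pmatrix},\qquad d_i,\qquad 1-\lambda\gamma t,$$
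where $t,s,d_i$ are free and $d=\lambda\sum_id_i$. The duality gap equals
$$t+u+w+Nd+Ng. \tag{5.1}$$
Let $\mathcal P(\theta)$ be this problem written in the variable $\Lambda X\Lambda$, with slack $\Lambda^{-1}S\Lambda^{-1}$, where $\Lambda=\operatorname{Diag}(1,\kappa,\kappa^2)$.

For a finite set $\Theta$ of admissible parameters, let $\mathcal P(\Theta)$ be the SDP whose block diagonal data are those of the problems $\mathcal P(\theta)$, $\theta\in\Theta$. We add constraints requiring the principal submatrix indexed by all the variables $x$ and $x'_i$ to be diagonal.

An optimal primal matrix vanishes outside this submatrix, and the constraints then force the submatrix to be $I$. Complementarity forces every dual multiplier to vanish. Hence $\mathcal P(\Theta)$ has a unique optimal pair, and this pair is strictly complementary.

System (2.1) is invariant under sign changes of the blocks. It is also invariant under permutations of the $x_i'$, or of the $g_i$, within a summand. By uniqueness of the central point and of the Newton directions, a run from the central path is therefore block diagonal, with $d_i=d$ and $g_i=g$ in each summand. Each summand follows its own Newton equations, with the common values $\mu_j,\sigma_j,\alpha_j$.

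We next extend these equations to complex $\theta$. At normalized gap $\mu=\tau^2$, use the coordinates
$$\zeta=\Big(\frac a\tau,\ \frac s\tau,\ \frac r\mu,\ \frac u\mu-1,\ \frac w\mu-1,\ \frac t\mu-1,\ \frac d\mu-1,\ \frac g\mu-1\Big).$$
With $G=\operatorname{Diag}(1,\tau,\tau)$, the matrices $\hat X=G^{-1}XG^{-1}$ and $\hat S=GSG/\mu$ are polynomials in $(\tau,\theta,\zeta)$. Both equal $I$ at the origin. Consider the system
$$FF^T=\hat X,\qquad F_{12}=\kappa\tau F_{21},\qquad F_{13}=\kappa^2\tau F_{31},\qquad F_{23}=\kappa F_{32}. \tag{5.2}$$
By the implicit function theorem, near the origin it has a unique solution $F$ near $I$. This solution is holomorphic and semialgebraic.

For real arguments with $\tau,\kappa>0$, the matrix $\Lambda GF$ is symmetric and has positive leading principal minors. It therefore equals $(\Lambda X\Lambda)^{1/2}$. So, omitting repeated scalar blocks, the matrix $V/\mu$ of $\mathcal P(\theta)$ is
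$$\Phi(\tau,\theta,\zeta)=F^T\hat SF\ \oplus\ \frac{x'd}\mu\ \oplus\ \frac{(1-\lambda\gamma t)g}\mu .$$
At the origin, the derivative in $\zeta$ of the first block is $d\hat X+d\hat S$. The eight independent entries of $d\Phi$ there are just the eight coordinates of $d\zeta$.

Fix a small $\eta>0$ such that, for $|\tau|,|\theta|_\infty,|\zeta|_\infty<\eta$:

- $\Phi$ is holomorphic and $\Phi_\zeta$ is invertible;
- $\hat X$ and $\hat S$ are within $1/100$ of $I$.

For small $\tau_0$ and $\theta$, the equation $\Phi=I$ defines a holomorphic function $\zeta^0(\theta)$. For admissible $\theta$ this is the central point, and in particular $\mathcal P(\theta)$ has an interior pair.

A *schedule* is a tuple $(\mu_0,\sigma_0,\alpha_0,\ldots,\sigma_{k-1},\alpha_{k-1})$ with $\sigma_j,\alpha_j\in[0,1]$ for which all the numbers $\mu_j$ of Proposition 2.1 are positive. Given a schedule, define $\zeta^{j+1}(\theta)$ by taking
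$$\zeta^j+\alpha_j\Phi_\zeta^{-1}(\sigma_jI-\Phi)$$
and converting it from the coordinates at $\mu_j$ to those at $\mu_{j+1}$. At $\theta=0$, each step simply multiplies $u,w,t,d,g$ by $\mu_{j+1}/\mu_j$. Thus $\zeta^j(0)=0$.

**Lemma 5.1.** *There are $R,\bar\mu>0$ and a finite admissible set $\Theta$ with the following property. For the schedule of any $k$-step run on $\mathcal P(\Theta)$ from a central point with $\mu_0\le\bar\mu$, the functions $\zeta^0,\ldots,\zeta^k$ are holomorphic on $\mathcal B(R)$ and satisfy $|\zeta^j|_\infty<\eta$ there. Moreover, they belong to fixed semialgebraic families.*

*Proof.* Choose $R_0$ and $\bar\mu$ so that the assertion holds for $\zeta^0$ on $\mathcal B(R_0)$. We define the remaining radii inductively.

Let $\Sigma_j$ be the set of schedules with $\mu_0\le\bar\mu$ for which $\zeta^0,\ldots,\zeta^j$ are defined and have norm less than $\eta$ on $\mathcal B(R_j)$. By the Tarski–Seidenberg theorem, $\Sigma_j$ is semialgebraic. Over $\Sigma_j$, the coordinates of $\zeta^{j+1}$ form semialgebraic families of holomorphic functions on $\mathcal B(R_j)$. Choose an admissible product set $\Theta_{j+1}\subset\mathcal B(R_j)$ large enough for Lemma 4.1.

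Suppose a schedule in $\Sigma_j$ gives an interior iterate at step $j+1$ for every $\theta\in\Theta_{j+1}$. By (5.1), for these $\theta$ we have
$$0<t,u,w,d,g<(2N+3)\mu_{j+1}.$$
Positive definiteness also gives $a^2<xw$, $s^2<t$, and $r^2<uw$. Hence $\zeta^{j+1}$ is bounded on $\Theta_{j+1}$, independently of the schedule.

By Lemma 4.1, $\zeta^{j+1}$ is then uniformly bounded on $\mathcal B(R_j/2)$. Since $\zeta^{j+1}(0)=0$, Schwarz's lemma gives a radius $R_{j+1}<R_j$, independent of the schedule, on which $|\zeta^{j+1}|_\infty<\eta$.

Take $\Theta=\Theta_1\cup\cdots\cup\Theta_k$ and $R=R_k$. By induction, the schedule of every run in the statement lies in $\Sigma_k$. ∎

**5.2. The limit problems.** Lemma 5.1 allows us to set $\lambda=\kappa=0$, although these values are not admissible. Throughout this subsection we do so. We write $\|\cdot\|$ for the maximum over real $(\beta,\gamma,\delta)\in[-R/2,R/2]^3$.

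Since $\lambda=0$, the scalar Newton equations give $d=g=\mu$ at every iterate, and so $x=1+\gamma\mu$. Since $\kappa=0$, the matrix $F$ in (5.2) is the Cholesky factor of $\hat X$. Put
$$z=w-\frac{a^2}x-\frac{r^2}u,\qquad Y=a+\beta\mu x,\qquad T=r+\delta\mu u,\qquad D=\mu-z .$$
The last column of the first block of $\mu\Phi$ has entries
$$Y\sqrt{z/x},\qquad T\sqrt{z/u},\qquad z. \tag{5.3}$$
The functions $Y,T,D$ vanish at the initial point. At $\theta=0$ they vanish at every iterate. The quantities $x,u/\mu,z/\mu$ are within $1/10$ of $1$ on the whole polydisc, so Lemma 4.2 applies to all the functions below.

Consider one step. Let $\Delta$ denote actual increments, and put $h=\mu-\mu_+$ and $\omega=1-\alpha$. Then
$$\omega+h/\mu+\alpha\sigma=1 .$$
The Newton equation for the last entry of (5.3) says that the linearized increment of $z$ is $\dot z=\alpha D-h$. Equivalently,
$$-\dot z/z=h/\mu-\alpha\sigma D/z.$$
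The linearization error of $a^2/x$ is exactly $x_+[\Delta(a/x)]^2$, and similarly for $r^2/u$. Therefore
$$D_+=\omega D+x_+[\Delta(a/x)]^2+u_+[\Delta(r/u)]^2. \tag{5.4}$$
In particular, $D\ge0$ for real parameters.

The functions $Y$ and $T$ have linearization errors $\beta\,\Delta\mu\,\Delta x$ and $\delta\,\Delta\mu\,\Delta u$. The Newton equations for the other two entries of (5.3) therefore give
$$Y_+=\phi Y+\beta\gamma h^2,\qquad \phi\equiv\omega-\frac{\dot z}{2z}+\frac{\Delta x}{2x}=\omega+\frac h{2\mu x}-\frac{\alpha\sigma D}{2z}, \tag{5.5}$$
$$T_+=\Big(\omega-\frac{\dot z}{2z}+\frac{\Delta u}{2u}\Big)T-\delta h\,\Delta u. \tag{5.6}$$

**Lemma 5.2.** *Let $E_j=\|D_j\|/\mu_j\le1$. For all the schedules of Lemma 5.1, and whenever the indices do not exceed $k$,*

(a) $\|Y_{j+1}\|\gtrsim h_j^2+\|Y_j\|\,(h_j/\mu_j+E_j)$;

(b) $\mu_{j+1}E_{j+1}\gtrsim h_j^2+\|Y_j\|^2$;

(c) $E_{j+2}\gtrsim(h_j^2/\mu_{j+1})^2$.

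*Proof.* (a) By (5.5), $Y$ is divisible by $\beta\gamma$. Since $\phi(0)=\omega+h/(2\mu)\ge0$, induction shows that the coefficient of $\beta\gamma$ in $Y_+$ is at least $h^2$. Lemma 4.2(a) gives $h^2\lesssim\|Y_+\|$. Then (5.5) and Lemma 4.2(b) give
$$\|\phi\|\,\|Y\|\lesssim\|Y_+\|.$$
We have $\|\phi\|\ge\phi(0)$, and the formula for $\phi$ then also gives $\alpha\sigma E\lesssim\|\phi\|$. Since $E\le\omega+h/\mu+\alpha\sigma E$, it follows that $h/\mu+E\lesssim\|\phi\|$.

(b) When $\gamma=0$ we have $Y=0$ and $\Delta(a/x)=\beta h$. So (5.4) gives $h^2\lesssim\|D_+\|$.

For general $\gamma$, put $U=Y/x=a/x+\beta\mu$. By (5.4) and the preceding bound,
$$\|\Delta U\|^2\lesssim\|D_+\|.$$
Assume inductively that $\|U\|^2\lesssim\|D\|$.

If $\alpha<1/2$, then $D_+\ge D/2$, so $\|U\|^2\lesssim\|D_+\|$.

If $\alpha\ge1/2$, then $x\phi\le1.1(1-\alpha)+\alpha/2\le0.8$, and so $x\phi/x_+\le8/9$. By (5.5),
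$$\Delta U=-(1-x\phi/x_+)U+O(h^2).$$
Hence $\|U\|\lesssim\|\Delta U\|+h^2$, and again $\|U\|^2\lesssim\|D_+\|$.

In both cases we also get $\|U_+\|^2\lesssim\|D_+\|$. This completes the induction and proves (b).

(c) Let $f=\mu^{-1}\partial T/\partial\delta$, evaluated at $\theta=0$. At that point $T=0$ and $\dot z=\Delta u=-h$. So (5.6) gives
$$f_+=\chi f+h^2/\mu_+,\qquad \chi\equiv\omega\mu/\mu_+\in[0,1]. \tag{5.7}$$
Since $f_0=0$, we have $f_{j+1}\ge h_j^2/\mu_{j+1}$. It therefore suffices to prove $f^2\lesssim E_+$ at every step.

We have $r/u=T/u-\delta\mu$, and all terms in (5.4) are nonnegative. Hence the coefficient of $\delta^2$ in $D_+$ is at least $\mu_+(\Delta f+h)^2$. Part (b) gives $h^2\le h^2/\mu_+\lesssim E_+\le1$. Lemma 4.2(a) and (5.7) now yield
$$(\Delta f)^2\lesssim E_+,\qquad (1-\chi)^2f^2\lesssim E_+ .$$
Assume inductively that $f^2\lesssim E$. By (5.4), $E_+\ge\chi E\gtrsim\chi f^2$. Since $\chi+(1-\chi)^2\ge3/4$, we obtain $f^2\lesssim E_+$. Then also $f_+^2\lesssim E_+$, which completes the induction. ∎

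**5.3. The main result.** We can now combine Lemmas 4.3 and 5.2.

**Theorem 5.3.** *For every $k\ge1$ there is an SDP with rational data and a unique, strictly complementary optimal pair that has the following property. If $p>4\rho^{k-2}$ and $\mu_0$ is sufficiently small, then every $k$-step run of Algorithm I from $W(\mu_0)$ satisfies $\mu_k>\mu_0^p$.*

*Proof.* Take the problem $\mathcal P(\Theta)$ of Lemma 5.1. Suppose there is a sequence of runs with $\mu_0\to0$ and $\mu_k\le\mu_0^p$. Label step $j$ by P if $\mu_{j+1}\le\mu_j/2$, and by C otherwise.

Pass to a subsequence along which the labels are fixed and the limits
$$m_j=\lim\frac{\ln\mu_j}{\ln\mu_0},\qquad y_j=\lim\frac{\ln\|Y_j\|}{\ln\mu_0},\qquad e_j=\lim\frac{\ln E_j}{\ln\mu_0}$$
exist in $[0,\infty]$.

At a C step, $m_{j+1}=m_j$. At a P step, $h_j\ge\mu_j/2$, and Lemma 5.2(b) gives $m_{j+1}\le2m_j$. So all the $m_j$ are finite. Taking logarithms in Lemma 5.2 gives (4.1) at every step and (4.2) at P steps. Lemma 4.3 now yields $p\le m_k\le4\rho^{k-2}$, a contradiction. ∎

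**Corollary 5.4** (optimal exponent). *Let $p_k$ be the supremum of the numbers $p$ such that, for every strictly complementary SDP and all sufficiently small $\mu_0$, some run from $W(\mu_0)$ has $\mu_k\le\mu_0^p$. Then*
$$p_{5i+2}=4\Big(\frac{32}{11}\Big)^i\quad(i\ge0),\qquad \lim_{k\to\infty}p_k^{1/k}=\rho .$$
*The same holds for the subclass of problems with a unique optimal pair.*

*Proof.* Combine Corollary 3.6 and Theorem 5.3. For the limit, use the fact that a run ending in $\mathcal N$ can be extended by centering steps. ∎

**Corollary 5.5** (limit on local convergence theorems). *Fix an integer $\ell\ge1$, a number $q>1$, and a rule for choosing the parameters of Algorithm I. Suppose that for every SDP with a unique, strictly complementary optimal pair there are $K,\bar\mu>0$ such that, from each central point with $\mu_0\le\bar\mu$, the rule generates a run with*
$$\mu_{(i+1)\ell}\le K\mu_{i\ell}^{\,q}\qquad(i\ge0).$$
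*Then $q\le\rho^\ell$. In particular, $q=2$ is impossible for $\ell\le3$.*

*Proof.* For each fixed $i$ we have $\mu_{i\ell}=O(\mu_0^{q^i})$. Theorem 5.3 with $k=i\ell$ gives $q^i\le4\rho^{i\ell-2}$. Let $i\to\infty$. ∎

## 6. Concluding remarks

With centrality parameters and stepsizes in $[0,1]$, the pure Newton direction supports a polynomial algorithm of R-order $(32/11)^{1/5}$ under strict complementarity. This order is optimal in the sense of Corollaries 5.4 and 5.5.

The problems of Theorem 5.3 separate this direction from the AHO direction. Their solutions are nondegenerate [1], so the AHO Jacobian is nonsingular there [2]. A full AHO step with target $\nu\le\mu$, taken from within $O(\mu)$ of the solution, therefore ends within $O(\mu^2)$ of $W(\nu)$. The new point is interior when $\nu/\mu^2$ is large. Thus $k$ AHO steps attain every exponent below $2^k$ on these same problems.

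The lower bound has three restrictions.

1. The problem in Theorem 5.3 depends on $k$. The theorem does not exclude a higher R-order reached only after a problem-dependent number of specially tuned steps. Proposition 2.2 does apply to infinite runs on one fixed problem, but that problem has a nonunique solution, the starting points are not exactly central, and only Q-superlinear convergence is excluded.
2. Stepsizes greater than one are not covered, since the proof uses $1-\alpha\ge0$. Neither are right-hand sides other than that of (2.1), such as the tangential one in [13].
3. We have not treated members of the Monteiro–Tsuchiya family whose scaling matrix changes with the iterate.
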